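# Borrowed Bets and Parameter-Free Online Learning without the Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-free algorithms over a Hilbert space have regret of order $\|u\|\sqrt{T\ln(1+\|u\|T)}$, while gradient descent tuned with knowledge of $\|u\|$ has regret $\|u\|\sqrt T$. The logarithm is known to be necessary for deterministic algorithms and for expected regret.

We show that it disappears from guarantees in probability. On every fixed sequence of Lipschitz convex losses, a randomized algorithm has, with probability $1-\delta$, regret $O(\|u\|\sqrt{T\ln(1/\delta)})$ against all competitors $u$, up to an additive polylogarithmic term. Not even an iterated logarithm multiplies $\sqrt T$. The algorithm needs no bound on $\|u\|$ and uses two gradients and a constant number of vector operations per round.

We also prove that an algorithm that sees only the gradient at its own prediction must pay almost the whole logarithm. Hence, in probability, the standard reduction from convex to linear losses is lossy. Further lower bounds show that our leading term is optimal, with and without knowledge of $T$.

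## 1 Introduction

We study Online Convex Optimization (OCO) over a Hilbert space $\mathcal H$, written in terms of rewards. In round $t$ the algorithm predicts $w_t\in\mathcal H$ and gains $h_t(w_t)$, where $h_t$ is concave and $1$-Lipschitz. Its regret against a competitor $u\in\mathcal H$ is
$$\mathrm{Regret}_T(u)=\sum_{t=1}^T h_t(u)-\sum_{t=1}^T h_t(w_t).$$
Online Linear Optimization (OLO) is the case $h_t(x)=\langle g_t,x\rangle$.

Online Gradient Descent (OGD) has regret $\|u\|\sqrt T$ if its learning rate is set using $\|u\|$ [17]. Parameter-free algorithms avoid this tuning. They guarantee regret $\epsilon$ against the origin and pay a factor of order $\sqrt{\ln(\|u\|T/\epsilon)}$ against other competitors [10, 12]. Orabona and Pál [12] obtain such an algorithm from a gambler who bets on coins and never borrows. The approach has since been extended in many directions, e.g., [3, 4, 8].

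The logarithmic factor is optimal for deterministic algorithms [11, 13], and even its leading constant is known [16]. Randomization cannot improve the expected regret, because on linear rewards each prediction can be replaced by its mean. The randomized algorithms of [7] and the high-probability bounds for noisy gradients of [15] also pay logarithmic factors.

Stochastic optimization behaves differently. Carmon and Hinder [1, 2] found that there the price of not knowing $\|u\|$ is logarithmic in expectation but doubly logarithmic in probability. Lawrence et al. [9] removed the price altogether using regularized empirical risk minimization. These methods need i.i.d. data and are judged only by their final output. We ask whether the price can be removed for adversarial data, when every prediction counts.

| Algorithm | Regret against $u$ | Gradients per round | Needs |
|---|---|---|---|
| Tuned OGD [17] | $\lVert u\rVert\sqrt T$ | one, at $w_t$ | $\lVert u\rVert,T$ |
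| Coin betting [12] | $O(\lVert u\rVert\sqrt{T\ln(1+\lVert u\rVert T/\epsilon)})$ | one, at $w_t$ | |
| Any randomized algorithm, Theorem 6 | $\Omega(\lVert u\rVert\sqrt{T\ln\rho/\ln\ln\rho})$ | one, at $w_t$ | |
| This paper, Theorem 4 | $O(\lVert u\rVert\sqrt T)$ | two | $T$ |
| This paper, Corollary 5 | $O(\lVert u\rVert\sqrt{T\ln\ln T})$ | two | |

*Table 1: Leading terms for a small constant failure probability, with $\rho=\|u\|\sqrt T/\epsilon$. In the last four rows the regret against the origin is at most $\epsilon$.*

**Contributions.** We give a parameter-free algorithm that, in probability, matches the leading term and the per-round complexity of oracle-tuned OGD up to constants (Section 5). It combines coin betting with short bets on credit, placed at random moments. We prove that the usual gradient feedback cannot give this guarantee (Section 6). We also show that the dependence of the leading term on the confidence is optimal, and that an unknown horizon costs a factor of order $\sqrt{\ln\ln T}$.

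## 2 Preliminaries

Adding a constant to $h_t$ does not change the regret, so we assume $h_t(0)=0$ and write $\mathrm{Reward}_t=\sum_{s\le t}h_s(w_s)$. After predicting $w_t$, the algorithm may query a point $x$ and receive a supergradient of $h_t$ at $x$. We call it a gradient; its norm is at most $1$.

A *fixed sequence* specifies all the functions $h_t$, and the answers to all queries, independently of the algorithm's random choices. It is otherwise arbitrary.

**Coin Betting.** A *bettor* with horizon $n$ and endowment $\omega>0$ faces coins $c_1,\dots,c_n$ of norm at most $1$ in a Hilbert space. Let $S_t=\sum_{s\le t}c_s$ and $\mathrm{Wealth}_0=\omega$. In round $t$ it bets the vector
$$\frac{\mathrm{Wealth}_{t-1}}{2(n+t)}\,S_{t-1},$$
and the inner product of this vector with $c_t$ is added to its wealth. This is the shifted Krichevsky–Trofimov strategy of [12] with the betting fraction halved, which permits a short proof (Appendix A).

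**Lemma 1 (Wealth of a Bettor).** *For $0\le t\le n$,*
$$\mathrm{Wealth}_t\ge\omega\exp\Big(\frac{\|S_t\|^2}{8n}-\frac14\Big).$$

We will mostly use the lemma in reverse: a bettor that has not become rich certifies that the sum of its coins is small.

**Gradient Ascent.** Given vectors $\hat g_t$ of norm at most $1$, let $z_1=0$ and let $z_{t+1}$ be the projection of $z_t+\hat g_t/\sqrt T$ on the unit ball. The standard analysis [17] gives, for every interval $I$ with first round $s$ and every $\|z\|\le1$,
$$\sum_{t\in I}\langle\hat g_t,z-z_t\rangle\le\frac{\sqrt T}{2}\|z-z_s\|^2+\frac{|I|}{2\sqrt T}.\tag{1}$$

## 3 Warm-Up: Betting on Credit

Consider a gambler with no money who watches a price $P_0=0,P_1,\dots,P_n$. He wants to earn something if the price rises far, and to lose nothing otherwise. This cannot be guaranteed, since his first bet may lose. It can be done with high probability by buying at a random level and selling slightly higher.

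Fix $W>0$ and $M\ge90$, and draw $U$ uniformly from $(0,(M-45)W)$. The gambler *holds* in round $t$ if
$$\max_{s<t}P_s\in[U,U+45W).$$
His gain $G$ is the sum of $P_t-P_{t-1}$ over the rounds in which he holds. He is *stuck* if $\max_{s\le n}P_s\in[U,U+45W)$.

**Lemma 2 (Random Entry).** *Suppose that the prices do not depend on $U$ and that $P_t-P_{t-1}\le43W$. Then the gambler is stuck with probability at most $90/M$. If he is not stuck, $G\ge0$. If $\max_tP_t\ge MW$, then $G\ge2W$. In all cases $G\ge\min_tP_t-MW$.*

*Proof.* Being stuck confines $U$ to a fixed interval of length $45W$, which has probability at most $45/(M-45)\le90/M$. If the price never reaches $U$, then $G=0$. Otherwise he buys at a price below $U+43W$. If the price reaches $U+45W$, which is less than $MW$, he gains at least $2W$. In the remaining case he is stuck and $G\ge P_n-MW$. ∎

Random thresholds are classical in online search [5], and giving up a small probability to save initial capital is the idea of quantile hedging [6]. Borrowing in testing by betting is studied in [14]. Here the winnings will pay the endowments of later bettors.

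## 4 Designing a Trial: Anchors and Probes

There are two obstacles to using Lemma 2 for OCO. First, the price must not depend on $U$, while the gradient at $w_t$ does. We therefore query two deterministic sequences, an *anchor* $x_t$ and a distant *probe* $y_t$, and randomize only the prediction.

Second, suppose that we restart a bettor each time its endowment grows by a constant factor. Reaching the scale of $u$ takes about $k=\ln(\|u\|T/\epsilon)$ restarts. These can cost $\|u\|\sqrt{kT}$, which is the logarithm again. To avoid this, the probe follows the direction $z_t$ of (1), which is never restarted. We will arrange that, in a run with time limit $n$, this direction collects reward $O(n/\sqrt T)$ rather than $O(\sqrt n)$. Such terms add up to $O(\sqrt T)$.

Let $\delta\in(0,1/2]$ and $K=4000/\delta$. For an integer $m\ge0$, called the *class*, define
$$M_m=2^mK,\quad \ell_m=\ln M_m,\quad n_m=\lceil2^{-m}T\rceil,\quad\theta_m=2^{-m}\sqrt T,\quad L_m=\sqrt{n_m\ell_m}.$$
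Let $\bar m$ be the largest class with $\theta_m\ge\ell_mM_m$. A *trial* has a class $m\le\bar m$ and a target $W>0$. Within a trial we drop the index $m$ and set
$$r=MW/\theta,\qquad \nu=43r\ell.$$

> **Algorithm 1: Trial$(W,m)$**
>
> Start three bettors with horizon $n$: $\mathsf A_1$ in $\mathcal H$ and $\mathsf A_2$ in $\mathbb R$, each with endowment $W/M^2$, and $\mathsf A_3$ in $\mathcal H\times\mathbb R$ with endowment $W$. Set $R=P=0$ and draw $U$ as in Section 3. In each round $t$:
>
> 1. Let $p_t$, $a_t$ and $(q_t,b_t)$ be the three bets. Set
> $$v_t=rz_t+\tfrac12\big(q_t+b_tp_t/r\big),\qquad x_t=p_t+\tfrac{a_t}{\nu}v_t,\qquad y_t=p_t+v_t.$$
> 2. If the largest value of $P$ so far lies in $[U,U+45W)$, predict $w_t=x_t+v_t/2$. Otherwise predict $w_t=x_t$.
> 3. Query the gradients $g_t$ at $x_t$ and $\hat g_t$ at $y_t$.
> 4. Give the three bettors the coins $g_t$, $\ \langle g_t,v_t\rangle/\nu$ and $\frac12(\hat g_t,\langle\hat g_t,p_t\rangle/r)$, respectively. Update $z_t$ with $\hat g_t$.
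> 5. Add $\langle g_t,x_t\rangle$ to $R$ and $\langle\hat g_t,v_t\rangle$ to $P$.
> 6. If $R\ge W$ or $P\ge MW$, return *success*. Otherwise, if $n$ rounds have been played, return *timeout*.

Adding predictions and weighting a given direction with a scalar bettor follow Cutkosky [3]. The use of a separate direction learner follows [4].

For a trial with set of rounds $I$, define the regret of the anchor and the gain from the bets on credit:
$$\mathrm{Reg}_I(u)=\sum_{t\in I}\big(h_t(u)-h_t(x_t)\big),\qquad\Gamma_I=\sum_{t\in I}\big(h_t(w_t)-h_t(x_t)\big).$$
The next lemma is proved in Appendix A. In it, $R$ and $P$ denote final values, and the trial may be cut short by the end of the game.

**Lemma 3 (Guarantees of a Trial).** *On every fixed sequence, for all $u\in\mathcal H$:*

*(a) $\mathrm{Reg}_I(u)\le6L\|u\|-R$, and $R\ge-2W/M^2$.*

*(b) $\mathrm{Reg}_I(u)\le\sum_{t\in I}\langle\hat g_t,u\rangle+20L\min\{\nu,\|u\|\}+2W/M^2$.*

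*(c) $\sum_{t\in I}\langle\hat g_t,z_t\rangle\le2\theta$.*

*(d) The trial is stuck with probability at most $90/M$. If it is not stuck, $\Gamma_I\ge0$. If $P\ge MW$, then $\Gamma_I\ge W$. In all cases $\Gamma_I\ge-M^3W$.*

Part (a) handles competitors that are small relative to $W$, and parts (b) and (c) handle large ones. By (a) and (d), either kind of success earns $W$.

## 5 From Trials to OCO over Hilbert Space

The full algorithm raises its target after a success and doubles its time limit after a timeout.

> **Algorithm 2: OCO over a Hilbert space with two gradients per round**
>
> **Require:** $T\ge1$, $\epsilon>0$, $\delta\in(0,1/2]$.
>
> If $\sqrt T<K\ln K$, so that $\bar m$ does not exist, run Algorithm 1 of [12]. Otherwise let $W_j=\epsilon K^{j-1}$, set $j=1$ and $m=\bar m$, and repeat until $T$ rounds have been played:
>
> 1. Run Trial$(W_j,m)$.
> 2. On success, set $j\leftarrow j+1$ and $m\leftarrow\bar m$. On timeout, set $m\leftarrow m-1$.

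Since $n_0=T$, no trial of negative class is ever started.

**Theorem 4 (Regret Bound for Algorithm 2).** *There is an absolute constant $C$ such that, on every fixed sequence, with probability at least $1-\delta$,*
$$\forall u\in\mathcal H\qquad\mathrm{Regret}_T(u)\le\epsilon+C\|u\|\left(\sqrt{T\ln\frac1\delta}+\frac{\Lambda^3}{\delta}\right),$$
*where $\Lambda=\ln\big(eT(1+\|u\|/\epsilon)\big)$.*

The proof is in Appendix B. For constant $\delta$ the bound is $\epsilon+O(\|u\|\sqrt T)$, simultaneously for all $\|u\|\le\epsilon\exp(T^{1/6})$. On linear rewards $g_t=\hat g_t$, so the theorem holds for OLO with its ordinary feedback.

A union bound over all the trials would bring back an iterated logarithm. We avoid it because the trials are deterministic and their targets grow geometrically. Only a few trials near the end can lose more than the last success has earned.

The doubling trick removes the knowledge of $T$.

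**Corollary 5 (Unknown Horizon).** *There is an algorithm with inputs $\epsilon$ and $\delta$, using two gradients per round, such that for every fixed sequence and every $T\ge1$, with probability at least $1-\delta$,*
$$\forall u\in\mathcal H\qquad\mathrm{Regret}_T(u)\le\epsilon+C'\|u\|\left(\sqrt{T\ln\frac{\ln(eT)}\delta}+\frac{\Lambda^6}{\delta}\right),$$
*where $C'$ is an absolute constant.*

## 6 Lower Bounds

All our lower bounds hold already for $\mathcal H=\mathbb R$, and they are proved in Appendices C and D. Fix $T$, $\epsilon>0$ and $D>0$, and let $\rho=D\sqrt T/\epsilon$. For $B\ge0$, call an algorithm *$(B,\delta)$-good* if on every fixed sequence, with probability at least $1-\delta$,
$$\mathrm{Regret}_T(0)\le\epsilon\quad\text{and}\quad\mathrm{Regret}_T(D)\le\epsilon+BD.\tag{2}$$
Below, $c$, $\delta_0$ and $\rho_0$ are positive absolute constants.

### 6.1 The Gradient at the Prediction

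The usual way to solve OCO is to give the gradient at $w_t$ to an OLO algorithm. The next theorem applies to all such methods, and to every other use of the same feedback.

**Theorem 6 (Standard Feedback).** *Let $T\ge256$, $\rho\ge\rho_0$ and $\delta\le\delta_0$. If a $(B,\delta)$-good algorithm observes only the gradient at $w_t$ in each round, then*
$$B\ge c\min\left\{T,\sqrt{T\,\frac{\ln\rho}{\ln\ln\rho}}\right\}.$$

For example, take $D=\epsilon=1$ and $\delta=\delta_0$. Two gradients give $B=O(\sqrt T)$, while the standard feedback forces $B=\Omega(\sqrt{T\ln T/\ln\ln T})$.

The proof hides a quadratic penalty at an unknown scale. An algorithm cannot detect the penalty without risking a loss at that scale, so it has to cross every scale slowly.

### 6.2 Confidence, Adaptive Adversaries and the Horizon

The remaining bounds hold even if the algorithm observes the whole function $h_t$.

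**Theorem 7 (Confidence and Adaptivity).** *Let $T\ge256$, $\rho\ge\rho_0$ and $\delta\le\delta_0$.*

*(a) If $\rho\ge1/\delta$, every $(B,\delta)$-good algorithm has $B\ge c\min\{T,\sqrt{T\ln(1/\delta)}\}$.*

*(b) If (2) holds with probability at least $1-\delta$ even when $h_t$ may depend on $w_1,\dots,w_{t-1}$, then $B\ge c\min\{T,\sqrt{T\ln\rho}\}$.*

**Theorem 8 (Unknown Horizon).** *Let $\epsilon>0$, $\delta<1$, $0\le\kappa<\sqrt2$ and $T_0\ge3$. No single algorithm guarantees, for every fixed sequence and every $T\ge T_0$, that with probability at least $1-\delta$*
$$\forall u\in[0,\epsilon]\qquad\mathrm{Regret}_T(u)\le\epsilon+\kappa u\sqrt{T\ln\ln T}.$$

## 7 Discussion of the Results

The logarithm in parameter-free regret is not caused by adversarial data alone. It is forced by guarantees in expectation and by adversaries that react to the predictions. Up to an iterated logarithm, it is also forced by querying only at the prediction. When none of these restrictions applies, not knowing $\|u\|$ costs only a factor of order $\sqrt{\ln(1/\delta)}$ in the leading term.

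The guarantee has limits. The confidence $\delta$ is an input, and the loss on the failure event can be very large; the lower bound in expectation makes a heavy tail unavoidable. The predictions can be much larger than $\|u\|$, so the usual online-to-batch conversion does not turn Theorem 4 into a bound for stochastic optimization. We have not optimized the constants or the term $\Lambda^3/\delta$, and we make no empirical claims.

We leave open whether one gradient per round, at a point other than the prediction, suffices for Theorem 4.

## A Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** In round $t$ the wealth is multiplied by $1+\alpha_t$, where
$$\alpha_t=\frac{\langle c_t,S_{t-1}\rangle}{2(n+t)}=\frac{\|S_t\|^2-\|S_{t-1}\|^2-\|c_t\|^2}{4(n+t)}\in\big[-\tfrac12,\tfrac12\big].$$
We have $\ln(1+\alpha_t)\ge\alpha_t-\alpha_t^2$ and $\frac1{n+t}+\frac1{(n+t)^2}\le\frac1{n+t-1}$. Hence
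$$\ln(1+\alpha_t)\ge\frac{\|S_t\|^2}{4(n+t)}-\frac{\|S_{t-1}\|^2}{4(n+t-1)}-\frac1{4n}.$$
Sum over the rounds and use $t\le n$. ∎

**Proof of Lemma 3.** We have $M\ge8000$ and $\ell\ge8$. Since $m\le\bar m$, also $\theta\ge\ell M$ and $\theta^2\le n\le\min\{T,2^{1-m}T\}$. Therefore
$$\nu\le43W,\qquad MW\le r\sqrt n\le M^2W.\tag{3}$$

Let $S^1,S^2,S^3$ be the running sums of the coins of the three bettors, and let $V$ be the wealth of $\mathsf A_3$. Unmarked sums run over the rounds of the trial played so far. By construction, the wealths of $\mathsf A_1$ and $\mathsf A_2$ add up to $R+2W/M^2$, and
$$P=r\sum\langle\hat g_t,z_t\rangle+V-W.\tag{4}$$
Apply (1) with $z$ equal to the value of $z_t$ at the start of the trial. Since $\|\sum\hat g_t\|\le2\|S^3\|$, this gives
$$\sum\langle\hat g_t,z_t\rangle\ge-2\|S^3\|-\sqrt n/2.\tag{5}$$

*Bounds on the bets.* We show by induction that all coins have norm at most $1$. Consider the start of a round. Then $R<W$ and $P<MW$, and Lemma 1 applies to the earlier rounds.

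The wealths of $\mathsf A_1$ and $\mathsf A_2$ lie in $(0,2W)$. By Lemma 1, both $\|S^1\|^2$ and $|S^2|^2$ are at most $8n(\ln(2M^2)+\frac14)\le25L^2$. Hence
$$\|p_t\|,\ |a_t|\le\frac{2W\cdot5L}{2n}\le\frac{MW}{\sqrt n}\le r.$$

For $\mathsf A_3$, (3)–(5) give $V\le2r(\|S^3\|+\sqrt n)$. Put $\sigma=\|S^3\|/\sqrt n$. Lemma 1 and (3) give $e^{\sigma^2/8-1/4}\le2M^2(\sigma+1)$, so $\sigma^2/8\le\sigma+2\ell+1$. Thus
$$\sigma\le4+\sqrt{24+16\ell}\le6\sqrt\ell.$$
It follows that $\|S^3\|\le6L$ and $V\le14rL$. The bet of $\mathsf A_3$ has norm at most $14rL\cdot6L/(2n)=42r\ell$, so $\|v_t\|\le\nu$. The three new coins therefore have norm at most $1$, which completes the induction.

Allowing for one more round, at all times in the trial, including its end,
$$\|S^1\|,\ |S^2|\le6L,\qquad\|S^3\|\le7L,\qquad-15rL\le P\le(M+43)W.\tag{6}$$
The lower bound on $P$ follows from (3)–(5) and $V\ge0$.

*Part (a).* By concavity, $\mathrm{Reg}_I(u)\le\langle S^1,u\rangle-R$. The bound on $R$ holds because wealths are positive.

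*Part (b).* By concavity at $y_t$ and at $x_t$,
$$h_t(u)-h_t(x_t)\le\langle\hat g_t,u-y_t\rangle+\langle g_t,y_t-x_t\rangle.$$
By (6),
$$-\sum\langle\hat g_t,y_t\rangle=-\sum\langle\hat g_t,p_t\rangle-P\le14rL+15rL.$$
The sum $\sum\langle g_t,y_t-x_t\rangle$ equals $\nu S^2$ minus the net gain of $\mathsf A_2$. It is thus at most $6\nu L+W/M^2\le6\nu L+rL$. Together,
$$\mathrm{Reg}_I(u)\le\sum\langle\hat g_t,u\rangle+7\nu L.$$
On the other hand, (a) and $\|\sum\hat g_t\|\le14L$ give
$$\mathrm{Reg}_I(u)\le\sum\langle\hat g_t,u\rangle+20L\|u\|+2W/M^2.$$
The two bounds imply (b).

*Part (c).* By (4) and (6), $r\sum\langle\hat g_t,z_t\rangle\le(M+44)W\le2r\theta$.

*Part (d).* The function $\lambda\mapsto h_t(p_t+\lambda v_t)$ is concave and has supergradient $\langle\hat g_t,v_t\rangle$ at $\lambda=1$. Since $a_t/\nu+1/2\le1$,
$$h_t(x_t+v_t/2)-h_t(x_t)\ge\langle\hat g_t,v_t\rangle/2.$$
Hence $\Gamma_I\ge G/2$, where $G$ is the gain in Lemma 2 for the successive values of $P$. These values have increments at most $\nu\le43W$. They do not depend on any random draw, because no query or update uses $w_t$ or $U$. Lemma 2 now gives all the claims, the last one because
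$$(15rL+MW)/2\le8rL\le8\sqrt\ell M^2W\le M^3W.\qquad∎$$

## B Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Suppose first that $\sqrt T<K\ln K$. Algorithm 1 of [12] guarantees
$$\mathrm{Regret}_T(u)\le\epsilon+\|u\|\sqrt{T\ln(1+24T^2\|u\|^2/\epsilon^2)}.$$
Either $\sqrt T\le K$ or $\ln K\le\Lambda$, so $\sqrt T\le K\Lambda$ and the theorem follows. From now on $\bar m$ exists.

Call the trials with target $W_j$ *phase $j$*. A phase contains at most one trial of each class. Let $N-1$ be the number of successes, so that all trials belong to phases $1,\dots,N$, and let $W_0=\epsilon/K$. The number $N$ and the division into trials are deterministic. We have
$$\mathrm{Regret}_T(u)=\sum_I\mathrm{Reg}_I(u)-\sum_I\Gamma_I.$$
Since $\ln K\ge8.9$, we have $L_m\le\sqrt{2T\ln K}\,2^{-m/2}(1+m/25)$. Therefore
$$\sum_{m\le\bar m}L_m\le6\sqrt{T\ln K},\qquad\sum_{m\le\bar m}(3m+5)L_m=O(\sqrt{T\ln K}).\tag{7}$$

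*Step 1: the good event.* Call the trial of class $m$ in phase $j$ *minor* if
$$M_m^4\,2^{N-j}W_j\le W_{N-1},$$
and *major* otherwise. For a major trial, $i=N-j$ satisfies
$$K^{i/2}\le(K/2)^i<KM_m^4\le K^{5(m+1)}.$$
So there are at most $10(m+1)$ major trials of class $m$. By Lemma 3(d), the probability that some major trial is stuck is at most
$$\sum_{m\ge0}\frac{900(m+1)}{2^mK}=\frac{3600}K\le\delta.$$
Assume that no major trial is stuck. This event does not depend on $u$. Only minor trials can now have $\Gamma_I<0$, and their total loss is at most
$$\sum_{j\le N}\sum_{m\ge0}\frac{W_{N-1}}{M_m2^{N-j}}\le\frac{4W_{N-1}}K.\tag{8}$$

Fix $u$, and let $k$ be the number of indices $j\ge1$ with $W_j\le\|u\|\sqrt T$. Then $k\le\Lambda$. We call the phases $j\le k$ *early* and the others *late*.

*Step 2: early phases.* We sum Lemma 3(b) over the early trials, leaving the terms $2W/M^2$ for Step 4. The early rounds form an initial interval. By (1) with $z=u/\|u\|$ and by Lemma 3(c),
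$$\sum_{t\text{ early}}\langle\hat g_t,u\rangle\le\|u\|\Big(\sqrt T+2\sum_{I\text{ early}}\theta_{m(I)}\Big),$$
where $m(I)$ is the class of trial $I$.

A trial of class $m<\bar m$ directly follows a trial that timed out after $n_{m+1}\ge\theta_m\sqrt T/2$ rounds. These preceding trials are disjoint. So the classes below $\bar m$ contribute at most $2\sqrt T$ to the last sum.

At most $k$ early trials have class $\bar m$. We have $\theta_mM_m=K\sqrt T$ for all $m$, and $M_{\bar m+1}\le T$. The maximality of $\bar m$ then gives
$$\theta_{\bar m}^2=4\theta_{\bar m+1}^2<4\ell_{\bar m+1}K\sqrt T\le4\Lambda K\sqrt T.$$
Hence $k\theta_{\bar m}\le\sqrt T+K\Lambda^3$, and
$$\sum_{t\text{ early}}\langle\hat g_t,u\rangle\le\|u\|\big(7\sqrt T+2K\Lambda^3\big).\tag{9}$$

Next, in the trial of class $m$ in phase $j\le k$,
$$\nu\le M_m^3W_j/\sqrt T\le K^{3m+3-(k-j)}\|u\|.$$
The sum of $\min\{\nu,\|u\|\}$ over the early trials of class $m$ is therefore at most $(3m+5)\|u\|$. By (7), the terms $20L\min\{\nu,\|u\|\}$ add up to $O(\|u\|\sqrt{T\ln K})$.

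*Step 3: late phases.* Here we use Lemma 3(a). By (7), the terms $6L\|u\|$ of one phase add up to at most $36\|u\|\sqrt{T\ln K}$. We pay this amount for phases $k+1$ and $k+2$. For $j\ge k+3$ we have $\|u\|\sqrt T<W_{k+1}\le W_{j-1}/K$, so the amount is at most $36\sqrt{\ln K}\,W_{j-1}/K$.

*Step 4: the last success pays for the rest.* The terms $2W/M^2$ of phase $j$, early or late, add up to at most $3W_{j-1}/K$. Together with (8) and the phases $j\ge k+3$ of Step 3, the remaining costs are at most
$$\sum_{j\le N}\frac{36\sqrt{\ln K}+3}{K}W_{j-1}+\frac{4W_{N-1}}K\le W_{N-1},$$
because $K\ge8000$.

If $N-1\le k$, then $W_{N-1}\le\max\{\epsilon,\|u\|\sqrt T\}$. Otherwise phase $N-1$ is late and ends in a success. Its last trial has $R\ge W_{N-1}$ in Lemma 3(a), or $\Gamma_I\ge W_{N-1}$ by Lemma 3(d). This gain has not been used yet, and it cancels the remaining costs.

In both cases
$$\mathrm{Regret}_T(u)\le\epsilon+O\big(\|u\|(\sqrt{T\ln K}+K\Lambda^3)\big).$$
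Substituting $K=4000/\delta$ completes the proof. ∎

**Proof of Corollary 5.** For $i=0,1,\dots$, run a fresh copy of Algorithm 2 with horizon $2^i$ and parameters $\epsilon2^{-i-1}$ and $\delta/((i+1)(i+2))$. Given $T$, complete the current run with zero rewards, which changes neither the earlier predictions nor the regret. By a union bound, all the runs satisfy Theorem 4 with probability at least $1-\delta$. Each run has $2^i\le T$, and its logarithmic term is at most $2\Lambda$. The leading terms sum geometrically, and the additive terms sum to $O(\|u\|\Lambda^6/\delta)$. ∎

## C Proof of Theorem 6

A guarantee for all fixed sequences also holds for a random sequence drawn independently of the algorithm. We will use the following consequence of the data processing inequality: for distributions $\mathbb P,\mathbb Q$ and an event $E$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\ln\frac1{\mathbb Q(E)}-\ln2.\tag{10}$$

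We may assume $\delta=\delta_0$, chosen so small that $\frac12\ln\frac1{257\delta}-\ln2\ge7$. Let
$$B'=\max\{B,\sqrt T\},\qquad\mu=4B'/T.$$
If $\mu>1/4$, then $B'>T/16\ge\sqrt T$, so $B>T/16$ and we are done. Assume $\mu\le1/4$.

Let $s_0=\epsilon/\delta$ and $J=\lfloor\log_2(\delta\rho/8)\rfloor$. The *scales* are the numbers $s=2^js_0$ with $0\le j<J$. They satisfy $s\le D\sqrt T/8$. Call round $t$ *$s$-small* if $\sum_{i\le t}w_i^2\le s^2/4$; this is determined before the feedback of round $t$. Let $E_s$ be the event that some round is not $s$-small.

*Step 1: on a biased coin, the algorithm crosses every scale.* Under $\mathbb P$, let $h_t(x)=g_tx$, where the $g_t$ are i.i.d. signs with mean $\mu$. By Chebyshev's inequality, $\sum_tg_t\ge2B'$ with probability at least $3/4$. Together with (2), this gives
$$\mathrm{Reward}_T\ge B'D-\epsilon>B'D/2.$$
The sum of $w_t(g_t-\mu)$ over the $s$-small rounds has mean zero and variance at most $s^2/4$. So it is at most $2s$ with probability at least $15/16$. If this happens and $E_s$ does not, then by Cauchy–Schwarz
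$$\mathrm{Reward}_T\le2s+\mu s\sqrt T/2\le B'D/2.$$
Hence $\mathbb P(E_s)\ge1-\frac14-\frac1{16}-\delta\ge\frac12$.

*Step 2: a penalty at scale $s$ forbids crossing it.* Let $d=\delta s/(\mu T)$, and let $f(x)$ be $\mu\mathbf 1[x<d]-x/s$ clipped to $[-1,1]$. Under $\mathbb Q_s$, let $\xi_t$ be i.i.d. with $\mathbb Q_s(\xi_t>x)=(1+f(x))/2$, and let
$$h_t(x)=|\xi_t|-|x-\xi_t|.$$
A query at $x$ returns $+1$ if $x<\xi_t$ and $-1$ otherwise, so the answer has mean $f(x)$.

Let $\bar w_t$ be $w_t$ clipped to $[-2s,2s]$. Since $|\xi_t|\le2s$, we have $h_t(w_t)\le h_t(\bar w_t)$. For $|x|\le2s$, we have $|h_t(x)|\le|x|$ and
$$\mathbb E\,h_t(x)=\int_0^xf\le\mu d-\frac{x^2}{4s}.$$
Applying Hoeffding's lemma in each round gives
$$\mathbb E_{\mathbb Q_s}\exp\left(\frac{\mathrm{Reward}_T}{4s}+\frac{\sum_t\bar w_t^2}{32s^2}\right)\le\exp\Big(\frac{\mu dT}{4s}\Big)=e^{\delta/4}.$$
When (2) holds, $\mathrm{Reward}_T\ge-\epsilon\ge-\delta s$. On $E_s$ we have $\sum_t\bar w_t^2\ge s^2/4$. Therefore
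$$1-\delta+\frac{\mathbb Q_s(E_s)-\delta}{128}\le e^{\delta/2}\le1+\delta,$$
that is, $\mathbb Q_s(E_s)\le257\delta$.

*Step 3: distinguishing the two cases takes time.* The event $E_s$ is determined by the algorithm's random seed and the answers in the $s$-small rounds. In such a round $|w_t|\le s/2$, so $|f(w_t)|\le3/4$. Bounding the KL divergence by the $\chi^2$ divergence, the round contributes at most
$$\frac{(\mu-f(w_t))^2}{1-f(w_t)^2}\le5\Big(\mu^2\mathbf 1[w_t\ge d]+\frac{w_t^2}{s^2}\Big).$$
Let $N_s$ be the number of $s$-small rounds with $w_t\ge d$. The chain rule, (10) and Steps 1 and 2 give $7\le\frac54+5\mu^2\,\mathbb E_{\mathbb P}N_s$. So for every scale,
$$\mu^2\,\mathbb E_{\mathbb P}N_s\ge1.\tag{11}$$

*Step 4: a typical round counts for few scales.* Let $\sigma_t^2=s_0^2+\sum_{i\le t}w_i^2$. If round $t$ is counted in $N_s$, then
$$\sigma_t/2\le s\le\mu T|w_t|/\delta.$$
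The number of such scales is at most $1+\ln\big(1+(2\mu T/\delta)^2w_t^2/\sigma_t^2\big)$. Only rounds with $\sigma_t\le2^Js_0$ are counted at all, and over these rounds
$$\sum_t\frac{w_t^2}{\sigma_t^2}\le\sum_t\ln\frac{\sigma_t^2}{\sigma_{t-1}^2}\le2J.$$
Put $a=\mu^2T$. By Jensen's inequality, $\sum_sN_s\le T\big(1+\ln(1+8aJ/\delta^2)\big)$. Summing (11) over the scales gives
$$J\le a\big(1+\ln(1+8aJ/\delta^2)\big).$$
Whether or not $a\le J$, it follows that
$$\frac{16B'^2}{T}=a\ge\frac{J}{1+\ln(1+8J^2/\delta^2)}=\Omega\Big(\frac{\ln\rho}{\ln\ln\rho}\Big).$$
For $\rho_0$ large enough this forces $B'>\sqrt T$. Then $B=B'$, and the theorem follows. ∎

## D Proofs of Theorems 7 and 8

For a sign $g$ and a cap $D$, define the *capped coin*
$$h^{g,D}(x)=g\bar x-|x-\bar x|,$$
where $\bar x$ is the projection of $x$ on $[0,D]$. Its slopes are $1$, $g$ and $-1$, so it is concave and $1$-Lipschitz.

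**Proof of Theorem 7(a).** Let $h_t=h^{g_t,D}$ with independent fair signs $g_t$. Put $S=\sum_tg_t$ and $X=\sum_tg_t\bar w_t$. Then $X\ge\mathrm{Reward}_T$, $\mathbb EX=0$ and $\mathbb EX^2\le D^2T$. When (2) holds, $X\ge D(S-B)_+-\epsilon$. Applying Cauchy–Schwarz to $X$ and to $S$ on the failure event,
$$D\,\mathbb E(S-B)_+\le\epsilon+2D\sqrt{\delta T}\le3D\sqrt{\delta T}.$$

The standard lower bound on the binomial tail states that $\mathbb P(S\ge x)\ge c_1\exp(-x^2/(c_1T))$ for $0\le x\le T$, where $c_1>0$ is an absolute constant. If $B>T/2$ we are done. Otherwise take $x=B+\sqrt T/2$ to obtain
$$c_1\exp\big(-x^2/(c_1T)\big)\le6\sqrt\delta.$$
For $\delta_0$ small enough, this gives $B\ge c\sqrt{T\ln(1/\delta)}$. ∎

**Proof of Theorem 7(b).** Define $B'$ and $\mu$ as in Appendix C; again we may assume $\mu\le1/4$. The adversary plays $h_t(x)=g_tx$ with i.i.d. signs of mean $\mu$. As soon as the algorithm's reward drops below $-\epsilon$, it plays zero rewards for the rest of the game.

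Let $\tau$ be the first round with $|w_t|>\epsilon+\mathrm{Reward}_{t-1}$. The coin in round $\tau$ opposes $w_\tau$ with probability at least $3/8$, and then (2) fails. So $\mathbb P(\tau\le T)\le3\delta$. As in Step 1 of Appendix C, the event
$$E=\{\tau>T,\ \epsilon+\mathrm{Reward}_T\ge D\sqrt T\}$$
has probability at least $\frac34-4\delta\ge\frac12$.

With fair signs, $\epsilon+\mathrm{Reward}_{\min\{t,\tau-1\}}$ is a nonnegative martingale, so $E$ has probability at most $1/\rho$. The KL divergence between the two laws is at most $\mu^2T$. By (10), $\mu^2T\ge\frac12\ln\rho-\ln2$. For $\rho_0$ large enough this gives $B=B'\ge c\sqrt{T\ln\rho}$. ∎

**Proof of Theorem 8.** Let $D_t=\epsilon/\sqrt t$ and $h_t=h^{g_t,D_t}$, with independent signs $g_t$ of mean $-1/(2\sqrt t)$. For $0\le y\le1/\sqrt t$ we have $\tanh(y/2)\le1/(2\sqrt t)$, and hence
$$\mathbb E\,e^{yg_t}=\cosh y-\frac{\sinh y}{2\sqrt t}\le1.$$
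So $\exp(\mathrm{Reward}_t/\epsilon)$ is a supermartingale. By Ville's inequality, for every $\lambda>0$,
$$\mathbb P\big(\exists t:\ \mathrm{Reward}_t\ge\lambda\epsilon\big)\le e^{-\lambda}.\tag{12}$$

The sum $S_t=\sum_{s\le t}g_s$ has mean at least $-\sqrt t$ and variance $(1-o(1))t$. By Kolmogorov's law of the iterated logarithm, almost surely there is a first $T\ge T_0$ with
$$S_T\ge\kappa\sqrt{T\ln\ln T}+(\lambda+1)\sqrt T.$$
This $T$ depends only on the sequence. Condition on the sequence and apply the assumed guarantee at this $T$ with $u=D_T$, whose total reward is $D_TS_T$. With probability at least $1-\delta$ we get $\mathrm{Reward}_T\ge\lambda\epsilon$. By (12), $1-\delta\le e^{-\lambda}$ for every $\lambda>0$, which is a contradiction. ∎
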